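# List Update with a Generative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In List Update with prediction, an oracle recommends lists and the algorithm tries to pay little more than the oracle. This leaves open how good lists can be found. We show that it suffices to be able to sample the next request.

Let the requests come from an arbitrary random source $P$ that does not react to the algorithm. Let $ON(P)$ be the expected cost of the best online algorithm that knows $P$ and has unlimited computing time. Given the length of the sequence and a sampler for a model $Q$, our randomized online algorithm has expected cost at most
$$(1+\epsilon)\,ON(P)+C_\epsilon\, n^2\, KL(P\|Q)$$
on $n$ elements, where $C_\epsilon=2^{O(1/\epsilon^2)}$. It is $C_\epsilon$-robust, and it uses $f(\epsilon)\,n^{O(1)}$ time and samples per request, where $f$ is a tower function. To our knowledge, the best ratio previously known in polynomial time was 1.6, even for an explicitly given Markov chain. We show that the factor $n^2$ is necessary for small $\epsilon$. We also obtain an efficient algorithm without predictions whose asymptotic ratio to the online optimum is at most $1+\epsilon$ on every stationary source.

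## Introduction

In the **List Update** problem, $n$ elements are kept in a list and are requested one at a time. A request costs the position of its element, which may then be moved forward for free. Two adjacent elements may be swapped at any moment for a cost of 1. Move to Front (MTF) is 2-competitive (Sleator and Tarjan 1985). Randomization achieves 1.6 (Albers, von Stengel, and Werchner 1995) and cannot go below 1.5 (Teia 1993).

Azar, Lewkowicz, and Suriyanarayana (2025) proposed to close the remaining gap with predictions. Their oracle $PRED$ recommends a list at each step. Their algorithm pays at most $(1+\epsilon)PRED$, and it is $\mathrm{poly}(1/\epsilon)$-competitive if the paid swaps of $PRED$ are suitably limited. Its cost is therefore near the optimum once the oracle has nearly solved the problem. The predictors they suggest order the elements by estimated request probability, which is justified for independent requests. When requests are correlated, even complete knowledge of their distribution leaves a control problem over $n!$ lists. We solve this problem within $1+\epsilon$ for every distribution.

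### The type of prediction

We ask the oracle for what a sequence model is trained to produce: a random next request, given the past.

**Definition 0.1.** A *history* is a sequence $h=(o_1,\dots,o_T)$ of observations from a finite alphabet. The observation $o_t$ names the request $\sigma_t$ and may carry side information. A *source* assigns to every prefix a distribution of the next observation. A *generative prediction* for a source $Q$ is an oracle that receives any prefix and returns an independent sample from this distribution.

The length $T$ is known, and an oracle call counts as one step of computation. Repeated calls extend a prefix to a random *completion*.

### Measurement and Prediction Error

Write $\pi(e)$ for the position of $e$ in the list $\pi$, and $d(\pi,\pi')$ for the number of pairs that two lists order differently. All algorithms start from the same list $\pi_0$. At step $t$ an online algorithm sees $o_t$, chooses $\pi_t$, and pays
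$$d(\pi_{t-1},\pi_t)+\pi_t(\sigma_t).$$
This is equivalent to the description above. A free move can be made just before the access at the same total cost, and paid swaps after the access can wait for the next step.

Let $A(h)$ be the cost of an algorithm $A$, and let $OPT(h)$ be the offline optimum.

**Definition 0.2.** The *online optimum* of a source $P$ is $ON(P)=\min_A \mathbb E_{h\sim P}[A(h)]$, over all online algorithms. The *error* of a prediction $Q$ is $KL(P\|Q)=\mathbb E_{h\sim P}\ln\frac{P(h)}{Q(h)}$. An algorithm is *$C$-robust* if its expected cost is at most $C\cdot OPT(h)$ for every history and every prediction.

The minimum is attained by a deterministic algorithm. The error is the expected excess log-loss of the model on the whole sequence. Any list predictor computed from the observations so far is an online algorithm, so $ON(P)\le\mathbb E[PRED]$ for all such predictors at once.

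### Our Results

- We give an algorithm with expected cost at most $(1+\epsilon)ON(P)+C_\epsilon n^2KL(P\|Q)$ for all sources $P$ and $Q$. There is no additive term when $Q=P$. The algorithm is $C_\epsilon$-robust and takes time $f(\epsilon)n^{O(1)}$ per request (Theorem 0.5).
- Without a prediction, we achieve $(1+\epsilon)ON(P)+O(C_\epsilon n^{s+3}\log (T+1))$ on every unknown Markov chain of a given order $s$. We also achieve asymptotic ratio $1+\epsilon$ on every stationary source (Corollary 0.10).
- The factor $n^2$ is necessary for $\epsilon\le1/5$, and $f$ cannot be polynomial in $1/\epsilon$ unless $NP=RP$ (Lemmas 0.16 and 0.17).

Our $f(\epsilon)$ is a tower of exponentials of height $2^{O(1/\epsilon^2)}$, so the result concerns approximability and is not a practical method. It does not subsume the guarantee of Azar et al., which holds against $PRED$ on each sequence and has better robustness.

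Solving sampled futures offline is not enough, because those solutions use hindsight that no online algorithm has. We proceed in two stages.

First, we build on the idea of Azar et al. of combining a list, over space, with the slowly changing list of a randomized MTF. We use the latter to cut the list into zones that can be controlled separately. It then suffices to serve $O_\epsilon(N)$ requests on $N$ elements with an error that is a small fraction of $N^2$.

This still involves $\Theta(N)$ successive decisions, each made with new information. The second stage reduces them to a constant number. An element that has to decide receives a *type*, which records what happens to it and to a few random landmark elements in simulated futures. We prove that no online rule can select, within a type, elements whose future differs noticeably from the rest. Hence only the number of elements of each type that take each action matters, and these numbers can be controlled in batches.

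### Previous Work

List Update with independent requests is classical (Rivest 1976). Coester (2026) proved that in this setting the stationary cost of Transposition is within an additive 1 of the optimum. For Markov requests, Chassaing (1993) identified chains on which MTF is optimal. Coester and Tudose (2026) compute near-optimal online policies for Markov metrical task systems in time polynomial in the number of configurations, which is $n!$ here. Offline List Update is NP-hard (Ambühl 2000).

Karlin, Phillips, and Raghavan (2000) used the online optimum as a benchmark for paging, and Vitter and Krishnan (1996) obtained optimal prefetching from data compression. The framework of predictions with robustness is due to Lykouris and Vassilvitskii (2021).

Sparse sampling (Kearns, Mansour, and Ng 2002) plans from a simulator in time exponential in the number of decisions, and we use it as our last step. This dependence has been avoided for optimal stopping (Chen and Goldberg 2018) and for sparse packing programs (Cetin, Chen, and Goldberg 2025). Like those works, we use nested simulations of bounded depth.

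Our types are an online counterpart of the sampling and regularity methods for dense problems (Arora, Karger, and Karpinski 1999; Frieze and Kannan 1999). Their analysis uses the known fact that conditioning on a few random coordinates removes most correlations (Montanari 2008; Barak, Raghavendra, and Steurer 2011; Raghavendra and Tan 2012). We also use shifted cuts (Hochbaum and Maass 1985) and accounting by pairs (Bentley and McGeoch 1985).

## The Algorithm

Let $1/\epsilon\ge2$ be an integer, and set
$$G=1/\epsilon^2,\qquad \delta=\epsilon2^{-G},\qquad T_0=n^2/\epsilon .$$
We simulate the algorithm $MTF\epsilon$ used by Azar et al. After each request it tosses a coin, and with probability $\epsilon$ it moves the requested element to the front. We call such a move a *promotion*.

### The Zones and the Invariant

Draw $g$ uniformly from $\{0,\dots,G-1\}$. Put $L_0=0$ and $L_j=2^{g+(j-1)G}$ for $j\ge1$. For $L_j<n$, *zone $j$* consists of the elements whose positions in the list of $MTF\epsilon$ lie in $(L_j,L_{j+1}]$. Its size $N_j$ is fixed, and $N_j\le2^G(L_j+1)$.

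Zone $j$ has $N_j$ *slots*, each occupied by one of its elements. Suppose that $e$ is promoted from zone $j\ge1$. Then $e$ enters zone 0, and for each $i<j$ the last element $e_i$ of zone $i$, in the order of $MTF\epsilon$, enters zone $i+1$. Each entering element takes the slot just vacated in its new zone. A promotion within zone 0 changes no slot.

For fixed $g$, each zone is now a List Update instance on its slots, initially ordered as in $\pi_0$. Its observation at step $t$ consists of $o_t$ and the coin tossed after step $t-1$. If $\sigma_t$ is in the zone, its slot is requested. Otherwise the step is *idle*, and nothing is moved or paid. We can sample this instance using the oracle and fresh coins. Adding the coins to both $P$ and $Q$ does not change $KL(P\|Q)$. We serve the instance with an algorithm $ALG_j$.

**Definition 0.3.** The *invariant* holds if the list of $ALG$ is the concatenation of the lists of $ALG_0,ALG_1,\dots$, with each slot replaced by its occupant.

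**Algorithm 1** ($ALG$). Upon an observation that requests an element $e$ of zone $j$:

1. Pass the observation and the previous coin to all zones.
2. Let $ALG_j$ serve the slot of $e$. Copy its swaps and access $e$.
3. With probability $\epsilon$, promote $e$ in $MTF\epsilon$, update the slots, and restore the invariant with the fewest swaps.

The algorithms $ALG_j$ rely on the following lemma. We derive it from Theorem 0.12 below in the Appendix "Serving an Epoch".

**Lemma 0.4.** *Let $D\ge1$ and $0<\gamma<1$. Consider histories of $T'$ steps, some possibly idle, with at most $DN$ requests to a list of $N$ elements. There are $\Gamma=\mathrm{poly}(D/\gamma)$ and an online algorithm with an oracle for $Q$ such that, for every initial list and every source $P$, its expected cost is at most*
$$ON(P)+\gamma N^2+\Gamma N^2KL(P\|Q).$$
*On a history with $m$ requests it always pays at most $\Gamma Nm$. Its running time is $(NT')^{O(1)}$ times a function of $D$ and $\gamma$.*

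**Algorithm 2** ($ALG_j$).

1. Serve the first $\lfloor\delta N_j\rfloor$ requests by MTF.
2. Afterwards, a request that arrives while no *epoch* is open opens one. The epoch closes after $N_j/\delta$ requests, after a step divisible by $T_0$, or after step $T$, whichever comes first.
3. Serve each epoch from the current list by Lemma 0.4, with $D=1/\delta$ and $\gamma=\delta^2$. The predicted source starts with the opening observation, continues the actual history according to the oracle until the epoch closes, and is padded with blank steps to length $T_0$.

### Smoothness and Robustness Analysis

**Theorem 0.5.** *For every $\epsilon\in(0,1)$ there are $C_\epsilon=2^{O(1/\epsilon^2)}$, a number $f(\epsilon)$, and a randomized online algorithm with the following properties for all $n$, $T$ and every generative prediction $Q$.*

1. *For every source $P$, we have $\mathbb E_{h\sim P}[ALG(h)]\le(1+\epsilon)ON(P)+C_\epsilon n^2KL(P\|Q)$.*
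2. *For every history $h$, we have $\mathbb E[ALG(h)]\le C_\epsilon\, OPT(h)$.*
3. *Each request takes time $f(\epsilon)n^{O(1)}$, with an exponent independent of $\epsilon$.*

We need four lemmas, which are proved in the Appendix "Analysis of the Zones". Let $m_j$ be the number of requests in zone $j$. Let $\Lambda=\sum_jL_jm_j$, which is the cost of walking past earlier zones. The first lemma shows that this cost is small.

**Lemma 0.6.** *For every $h$, we have $\mathbb E[\Lambda]\le2\epsilon\, OPT(h)$.*

The next two lemmas compare the whole list with its zones in both directions.

**Lemma 0.7.** *For every $h$, we have $\mathbb E[ALG]\le(1+2\epsilon)\,\mathbb E[\Lambda+\sum_jALG_j]$.*

**Lemma 0.8.** *For every deterministic online algorithm $A$ and every $g$, there are deterministic online algorithms $A_j$ for the zones such that, for every $h$,*
$$\mathbb E\Big[\sum_jA_j\Big]\le(1+2\epsilon)A(h)+2\epsilon\,\mathbb E[\Lambda].$$

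The last lemma adds up the epochs of one zone. From here on $\Gamma$ is the constant of Lemma 0.4 for $D=1/\delta$ and $\gamma=\delta^2$, so $\Gamma=2^{O(1/\epsilon^2)}$.

**Lemma 0.9.** *Fix $g$. We always have $ALG_j\le\Gamma N_jm_j$. For $h\sim P$ and every deterministic online algorithm $A_j$ for zone $j$,*
$$\mathbb E[ALG_j]\le\mathbb E[A_j]+3\delta N_j\mathbb E[m_j]+N_j^2\,T/T_0+\Gamma N_j^2KL(P\|Q).$$

*Proof of Theorem 0.5.* We have $\sum_jN_jm_j\le2^G(\Lambda+T)$ and $\sum_jN_j^2\le n^2$. Apply Lemmas 0.8 and 0.9 with an optimal online algorithm $A$ for $P$, and average over $g$:
$$\mathbb E\Big[\sum_jALG_j\Big]\le(1+2\epsilon)ON(P)+5\epsilon\,\mathbb E[\Lambda]+4\epsilon T+\Gamma n^2KL(P\|Q).$$
Here $T\le ON(P)$, and $\mathbb E[\Lambda]\le2\epsilon\,ON(P)$ by Lemma 0.6. Lemma 0.7 now gives
$$\mathbb E[ALG]\le(1+28\epsilon)ON(P)+2\Gamma n^2KL(P\|Q).$$

For a fixed $h$, both $T$ and $\mathbb E[\Lambda]$ are at most $OPT(h)$. Lemmas 0.7 and 0.9 therefore give $\mathbb E[ALG(h)]\le2(1+2^{G+1}\Gamma)OPT(h)$.

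There are at most $n$ zones and each epoch has at most $T_0$ steps, so Lemma 0.4 gives the running time. Finally, replace $\epsilon$ by $1/\lceil28/\epsilon\rceil$. □

Since the error is a log-loss, the prediction can be learned during the run.

**Corollary 0.10.** *Suppose that the observations are just the requests. The following are achievable without a prediction, in time $f(\epsilon)\,\mathrm{poly}(n,\log T)$ per request.*

1. *For fixed $s$, expected cost $(1+\epsilon)ON(P)+O(C_\epsilon n^{s+3}\log(T+1))$ on every time-homogeneous Markov chain $P$ of order $s$.*
2. *$\limsup_{T\to\infty}\mathbb E[ALG]/ON(P_T)\le1+\epsilon$ on every stationary process, where $P_T$ is the law of its first $T$ requests.*

*Proof.* Assume $n\ge2$. Let $Q$ be uniform for $s$ steps, and then use Laplace's add-one rule separately in each context of $s$ requests. It can be sampled from stored counts.

If a context is followed $t$ times by a request, with counts $t_1,\dots,t_n$, it contributes the factor $\binom{t+n-1}{n-1}^{-1}\binom{t}{t_1,\dots,t_n}^{-1}$ to $Q(h)$. For any chain $P'$ of order $s$, it contributes at most $\binom{t}{t_1,\dots,t_n}^{-1}$ to $P'(h)$. Thus
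$$\ln\frac{P'(h)}{Q(h)}\le s\ln n+n^{s+1}\ln(T+1),$$
which proves the first claim.

For the second, take $s=\lfloor\frac12\log_nT\rfloor$. Let $P'$ be the chain with the same marginals on $s+1$ consecutive requests as the process. The entropies $H_s=H(\sigma_{s+1}\mid\sigma_1,\dots,\sigma_s)$ decrease to a limit $H_\infty$. We have $H(P_T)\ge TH_\infty$ and $\mathbb E[-\ln P'(h)]\le s\ln n+TH_s$. Hence $KL(P_T\|Q)\le T(H_s-H_\infty)+o(T)=o(T)$, whereas $ON(P_T)\ge T$. □

## Online Decisions with Pairwise Costs

In an epoch, each element needs to choose its approximate position only a bounded number of times, and the cost is a sum over pairs. We solve every problem of this form.

**Definition 0.11.** A *pairwise game* has a history $h\sim Q$ of length $T$, and $N$ agents. Agent $x$ has stopping times $\tau_{x,1}\le\dots\le\tau_{x,R}\le T$; that is, whether $\tau_{x,r}=t$ is determined by the prefix $h_{\le t}$. After seeing the observation at time $\tau_{x,r}$, a *controller* chooses $a_{x,r}\in[q]=\{1,\dots,q\}$. With $\mathbf a_x=(a_{x,1},\dots,a_{x,R})$, the cost is
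$$F(h,\mathbf a)=\frac1{N^2}\sum_{x,y}W^h_{xy}(\mathbf a_x,\mathbf a_y).$$
The tables $W^h_{xy}$ have entries in $[0,1]$ and may depend on the whole history.

We call the $r$-th decisions of all agents *round $r$*. Different rounds may overlap in time.

**Theorem 0.12.** *For every $\alpha>0$ there is a randomized controller, defined on every history and using an oracle for $Q$, whose expected cost under $Q$ is within $\alpha$ of that of the best controller. Its running time is $(NT)^{O(1)}$ times a function of $q,R,\alpha$, where evaluating a stopping time or a table entry counts as one step.*

### A single round

Fix one stopping time $\tau_x$ per agent. Fix also a randomized procedure that turns a complete history into *outcomes* $v=(v_x)_x$, each in a finite set $\mathcal V$. The outcome $v_x$ need not be known at time $\tau_x$.

We define types using two parameters $K$ and $M$. At the start, draw *landmark* agents $s_1,\dots,s_K$ uniformly and independently. At time $\tau_x$, repeat the following $M$ times independently: complete $h_{\le\tau_x}$ using the oracle, generate outcomes $v'$ for this completion with fresh coins, and record the row
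$$(v'_x,v'_{s_1},\dots,v'_{s_K}).$$
The resulting table is the *type* $u_x$. It belongs to $U=\mathcal V^{(K+1)M}$.

Let $\omega$ denote the landmarks and all randomness in these simulations, including that of the oracle. It is independent of $(h,v)$. A *selection* is a family of bits $\beta_x$, each determined by $\omega$ and $h_{\le\tau_x}$.

**Lemma 0.13.** *For every $\eta>0$ there are $K$ and $M$, depending only on $\eta$ and $|\mathcal V|$, and random distributions $\rho(\cdot\mid u)$ on $\mathcal V$, one for each $u\in U$, such that every selection and every $w\in\mathcal V$ satisfy*
$$\mathbb E\Big|\frac1N\sum_x\beta_x\big(\mathbf 1[v_x=w]-\rho(w\mid u_x)\big)\Big|\le\eta .$$

The distributions $\rho$ depend on the future and are used only in the analysis. The point is that they do not depend on the selection.

*Proof.* Put $\xi_x=\mathbf 1[v_x=w]$ and $Z_\ell=(v_{s_1},\dots,v_{s_\ell})$. Let $\mathcal H_{x,\ell}$ be the information in $h_{\le\tau_x}$, $s_1,\dots,s_\ell$ and $Z_\ell$. Let $\mu_{x,\ell}=\mathbb E[\xi_x\mid\mathcal H_{x,\ell}]$. For fixed $x$ this is a martingale in $[0,1]$, so its expected squared increments sum to at most 1. Hence
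$$\frac1K\sum_{\ell=0}^{K-1}\mathbb E|\mu_{x,\ell+1}-\mu_{x,\ell}|\le K^{-1/2}.\tag{1}$$
For every $y$, including $y=x$,
$$\mathrm{Cov}(\xi_x,\xi_y\mid\mathcal H_{x,\ell})=\mathbb E\big[(\mathbb E[\xi_x\mid\mathcal H_{x,\ell},v_y]-\mu_{x,\ell})\,\xi_y\mid\mathcal H_{x,\ell}\big].$$
Since $s_{\ell+1}$ is an independent uniform agent, it follows that
$$\frac1N\sum_y\mathbb E|\mathrm{Cov}(\xi_x,\xi_y\mid\mathcal H_{x,\ell})|\le\mathbb E|\mu_{x,\ell+1}-\mu_{x,\ell}|.\tag{2}$$

Write $y\preceq x$ if $(\tau_y,y)\le(\tau_x,x)$ lexicographically. This event is determined by $h_{\le\tau_x}$. When it holds, $\beta_x$, $\beta_y$ and $\mu_{y,\ell}$ are determined by $\mathcal H_{x,\ell}$ and $\omega$. Moreover, adding $\omega$ to $\mathcal H_{x,\ell}$ does not change the conditional law of $v$. So on this event
$$\mathbb E\big[\beta_x\beta_y(\xi_x-\mu_{x,\ell})(\xi_y-\mu_{y,\ell})\mid\mathcal H_{x,\ell},\omega\big]=\beta_x\beta_y\,\mathrm{Cov}(\xi_x,\xi_y\mid\mathcal H_{x,\ell}).$$
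Now let $\ell$ be uniform in $\{0,\dots,K-1\}$ and independent of everything else. Expand the square below and order each pair by $\preceq$. Then (2) and (1) give
$$\mathbb E\Big(\frac1N\sum_x\beta_x(\xi_x-\mu_{x,\ell})\Big)^2\le2K^{-1/2}.\tag{3}$$

It remains to read $\mu_{x,\ell}$ from the type. Say that a row of $u$ *matches* if its first $\ell$ landmark entries equal $Z_\ell$. Let $\rho(\cdot\mid u)$ be the empirical distribution of the first entry over the matching rows, or a fixed distribution if no row matches.

Condition on $\ell$, the landmarks and $h_{\le\tau_x}$. The rows of $u_x$ and the true row $(v_x,Z_K)$ are then independent and identically distributed. Condition further on $Z_\ell=z$, an event of probability $p_z>0$. The number $X$ of matching rows is binomial with parameters $M$ and $p_z$. Given $X$, the mean squared difference between $\rho(w\mid u_x)$ and $\mu_{x,\ell}$ is at most $1/(X+1)$. Also $\mathbb E[1/(X+1)]\le1/(Mp_z)$. Averaging over $z$ gives
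$$\mathbb E\big(\rho(w\mid u_x)-\mu_{x,\ell}\big)^2\le|\mathcal V|^K/M.\tag{4}$$

By (3) and (4), the quantity in the lemma is at most $\sqrt2K^{-1/4}+\sqrt{|\mathcal V|^K/M}$. Take $K=\lceil64/\eta^4\rceil$ and $M=\lceil4|\mathcal V|^K/\eta^2\rceil$. □

Next we replace individual decisions by a few rules. For a parameter $B$, order the agents by $\preceq$ and cut them into at most $B$ *batches* of size $\lceil N/B\rceil$, the last possibly smaller. The batch number $i_x$ is known at time $\tau_x$. A batch *opens* at the time of its first agent.

For values $y_x$ attached to the agents, let $\mathrm{hist}(y)$ be their empirical distribution.

**Lemma 0.14.** *Let $\mathcal C$ be a finite set and let $\theta>0$. There are $K,M,B$, depending only on $|\mathcal V|,|\mathcal C|,q,\theta$, with the following property. Let contexts $c_x\in\mathcal C$ and actions $a_x\in[q]$ be determined by $h_{\le\tau_x}$. Then there are rules $\phi_i:U\times\mathcal C\to[q]$, each determined by the history and types available when batch $i$ opens, such that $a'_x=\phi_{i_x}(u_x,c_x)$ satisfies*
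$$\mathbb E\|\mathrm{hist}(v,c,a)-\mathrm{hist}(v,c,a')\|_1\le\theta .$$

*Proof.* Take $K$ and $M$ from Lemma 0.13 with $\eta=\theta/(4q|\mathcal C||\mathcal V|)$, and let $B=\lceil8q|U||\mathcal C|/\theta\rceil$. If $N\le B$, each batch is a single agent $x$, and the constant rule $a_x$ is exact. Assume $N>B$, so that batches have size at most $2N/B$.

When a batch opens, consider the agents of earlier batches that have type $u$ and context $c$. The *deficit* of an action is the number of these agents that took it under $a$, minus the number that took it under $a'$. For each $(u,c)$ the deficits sum to zero. Let $\phi_i(u,c)$ be an action with a nonnegative deficit.

Only the deficit of this action can decrease during the batch. So no deficit ever falls below $-2N/B$, and for each $(u,c)$ the absolute deficits sum to at most $4qN/B$. Therefore
$$\|\mathrm{hist}(u,c,a)-\mathrm{hist}(u,c,a')\|_1\le\theta/2 .$$

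In both distributions, replace $u$ by a sample from $\rho(\cdot\mid u)$. This does not increase their distance. Having a given context and a given action is a selection, both for $a$ and for $a'$. By Lemma 0.13, the two resulting distributions are therefore within expected distance $q|\mathcal C||\mathcal V|\eta=\theta/4$ of $\mathrm{hist}(v,c,a)$ and $\mathrm{hist}(v,c,a')$, respectively. □

### Several rounds

Choose $\theta$ with $1/\theta$ an integer and $(2R+1)\theta\le\alpha/2$. Let $\widetilde W$ be $W^h$ rounded down to multiples of $\theta$. We define outcomes backwards from the last round.

Draw a uniform agent $y$, and set $v^R_x=(\widetilde W_{xy},\widetilde W_{yx})$, a pair of tables. For $r=R,\dots,1$, take the parameters of Lemma 0.14 for the times $\tau_{x,r}$, the outcomes $v^r$ and the context set $[q]^{r-1}$. With independent randomness $\omega_r$, this defines types $u^r_x$ and batch numbers $i^r_x$. Then set
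$$v^{r-1}_x=(v^r_x,u^r_x,i^r_x).$$

The outcome $v^r$ is a function of $h,y,\omega_{r+1},\dots,\omega_R$, so $(h,v^r)$ is independent of $\omega_r$, as required. The simulations in round $r$ use fresh copies of $y,\omega_{r+1},\dots,\omega_R$. In particular, no type depends on the actual $y$. All parameters and alphabet sizes depend only on $q,R,\alpha$.

Call a controller *rule-based* if it chooses a rule $\phi^r_i$ when batch $i$ of round $r$ opens, and plays
$$a_{x,r}=\phi^r_{i^r_x}\big(u^r_x,(a_{x,1},\dots,a_{x,r-1})\big).$$

**Lemma 0.15.** *Some rule-based controller, whose rules depend only on the history and types seen so far, has expected cost within $\alpha/2$ of the optimum.*

*Proof.* Let $\mathbf a$ be the actions of an optimal deterministic controller. For each $r$, take the rules of Lemma 0.14 for $c_x=(a_{x,1},\dots,a_{x,r-1})$ and $a_x=a_{x,r}$. Let $\mathbf a^{(r)}$ agree with $\mathbf a$ in rounds $1,\dots,r$, and in later rounds apply these rules to its own earlier actions. Thus $\mathbf a^{(R)}=\mathbf a$, and $\mathbf b=\mathbf a^{(0)}$ is rule-based.

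The outcome $v^r_x$ contains $v^R_x$ and the types and batch numbers of $x$ in all later rounds. So the rules of those rounds define one random map, common to all agents, that sends
$$(v^r_x,c_x,a_x)\mapsto(v^R_x,\mathbf a^{(r)}_x)\quad\text{and}\quad(v^r_x,c_x,a'_x)\mapsto(v^R_x,\mathbf a^{(r-1)}_x).$$
Applying one map to two distributions cannot increase their distance. Summing Lemma 0.14 over $r$ gives
$$\mathbb E\|\mathrm{hist}(v^R,\mathbf a)-\mathrm{hist}(v^R,\mathbf b)\|_1\le R\theta.\tag{5}$$

Let $\widetilde F(\mathbf b,\mathbf a)=N^{-2}\sum_{x,x'}\widetilde W_{xx'}(\mathbf b_x,\mathbf a_{x'})$. Since $y$ is independent of $(h,\mathbf a,\mathbf b)$,
$$\mathbb E[\widetilde F(\mathbf b,\mathbf a)-\widetilde F(\mathbf a,\mathbf a)]=\mathbb E\,\frac1N\sum_x\big(\widetilde W_{xy}(\mathbf b_x,\mathbf a_y)-\widetilde W_{xy}(\mathbf a_x,\mathbf a_y)\big).$$
The right side compares the averages of one $[0,1]$-valued function under the two histograms in (5), so it is at most $R\theta$. Using $\widetilde W_{yx}(\mathbf b_y,\cdot)$ in the same way gives $\mathbb E[\widetilde F(\mathbf b,\mathbf b)-\widetilde F(\mathbf b,\mathbf a)]\le R\theta$. Rounding loses at most another $\theta$. □

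*Proof of Theorem 0.12.* At each step, first compute the types that are due. Then choose rules for the batches that open, in a fixed order, and finally play the due actions in order of rounds.

Choosing the rules is a Markov decision process with $J$ stages, one per batch, and at most $Y$ choices per stage. Both $J$ and $Y$ are bounded in terms of $q,R,\alpha$. A state consists of the landmarks and the history, types and rules so far. The only cost is the final value of $F$. By Lemma 0.15, the optimal value of this process is within $\alpha/2$ of the optimum of the game.

Transitions can be sampled efficiently. A type in round $r$ requires a bounded number of completions, and on each of them the types of a bounded number of agents in later rounds. By induction it takes a bounded number of completions in total. Batch numbers are found by sorting the stopping times.

We now use sparse sampling (Kearns, Mansour, and Ng 2002). To estimate the value of a choice, sample $S$ successor states and average their estimated values. The estimate of a state is the minimum over its choices, and final costs are computed exactly.

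Let $e_j$ be the worst case, over states of stage $j$, of the expected maximum error over the choices. Then $e_{J+1}=0$ and $e_j\le Y(S^{-1/2}+e_{j+1})$, so $e_j\le JY^JS^{-1/2}$. At each stage take the choice with the least fresh estimate. This raises the expected optimal remaining cost by at most $2e_j$. For $S=\lceil(4J^2Y^J/\alpha)^2\rceil$, the total loss is at most $\alpha/2$. The number of sampled transitions depends only on $q,R,\alpha$. □

## Lower Bounds

We first show that one bit of prediction error can cost $\Omega(n^2)$, whatever the running time.

**Lemma 0.16.** *Suppose that an online algorithm guarantees expected cost at most $\frac65ON(P)+C(n)\,KL(P\|Q)$ for all $P$ and $Q$. Then $C(n)=\Omega(n^2)$.*

*Proof.* The initial list is $1,\dots,n$. Consider two sequences that begin with $1,2,\dots,n$. The first continues with $1,1,2,2,\dots,n,n$, and the second with $n,n,\dots,2,2,1,1$. Let $Q$ be uniform on the two, and let $P$ be concentrated on one of them. Then $KL(P\|Q)=\ln2$.

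The cost is $3n$ plus a sum over pairs. A pair pays for each of its swaps, and for each access to one member while the other is ahead. A pair $x<y$ sees $xy\,xxyy$ or $xy\,yyxx$. On the first sequence, staying still for $n$ requests and then using MTF costs 2 per pair. On the second, MTF costs 2 per pair. So $ON(P)\le2\binom n2+3n$ in both cases.

An online algorithm behaves identically on the common prefix, where every pair pays at least 1. Whichever order the pair then has, one continuation costs it at least 1 and the other at least 2. Hence on one of the two sequences the expected cost is at least $\frac52\binom n2+3n$. This gives $C(n)\ln2\ge\frac1{10}\binom n2-\frac35n$. □

**Lemma 0.17.** *Unless $NP=RP$, no algorithm that takes $\epsilon$ as input guarantees expected cost $(1+\epsilon)ON(P)$ for $Q=P$ in time $\mathrm{poly}(n,T,1/\epsilon)$.*

*Proof.* Let $P=Q$ be concentrated on one sequence, so that $ON(P)=OPT\le nT$. Take $\epsilon=1/(3nT)$. The excess cost is a nonnegative integer with mean at most $1/3$, so the solution is optimal with probability at least $2/3$. The offline problem is NP-hard (Ambühl 2000). □

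## Discussion and Open Problems

For every fixed $\epsilon$, a correct sampler of the next request is enough to come within $1+\epsilon$ of the best online algorithm in polynomial time. An imperfect sampler adds a term proportional to its excess log-loss. Several questions remain.

- The tower in $f$ arises because each round simulates the types of later rounds. Is $f(\epsilon)=2^{\mathrm{poly}(1/\epsilon)}$ possible?
- Can the coefficient of $n^2KL(P\|Q)$ be made polynomial in $1/\epsilon$?
- Does a similar theorem hold for binary search trees, whose cost is not a sum over pairs of independently chosen positions?

## Appendix: Analysis of the Zones

In both appendices we account by pairs, as in Lemma 0.16: the cost is the number of requests plus the costs of all pairs.

*Proof of Lemma 0.6.* Let $z_t$ and $p_t$ be the positions at which $MTF\epsilon$ and $OPT$ find $\sigma_t$. Count the inversions between their lists. A swap of $OPT$ adds at most 1, and a promotion at step $t$ adds at most $2p_t-z_t$. The count starts at zero and stays nonnegative. Since $2\epsilon\le1$, we get $\epsilon\sum_t\mathbb E[z_t]\le OPT$.

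Each power of two is one of the $L_j$ with probability $1/G$, independently of $z_t$. So, given $z_t$, step $t$ contributes at most $\frac1G\sum_{2^i<z_t}2^i\le2z_t/G$ to $\Lambda$ in expectation. Thus $\mathbb E[\Lambda]\le2\,OPT/(G\epsilon)=2\epsilon\,OPT$. □

*Proof of Lemma 0.7.* Line 2 of Algorithm 1 costs $\Lambda+\sum_jALG_j$ in total. Suppose that $e$ is accessed at position $p$ and then promoted from zone $j$. The invariant is restored by exchanging $e$ successively with $e_{j-1},\dots,e_0$. Exchanging two elements takes fewer swaps than twice their distance, so this costs at most $2p$. The coin is independent of $p$, so line 3 costs at most $2\epsilon$ times the access cost in expectation. □

*Proof of Lemma 0.8.* Keep the slots of each zone ordered as their occupants are in the current list of $A$. The algorithm $A_j$ moves to this order at each request in zone $j$. It is online, and by the triangle inequality it suffices to bound the cost of maintaining these orders at all times.

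Let $\Phi$ count the ordered pairs $(x,y)$ such that $x$ is in a lower zone than $y$, but $y$ precedes $x$ in $A$. Initially $\Phi=0$. A swap of $A$ within a zone costs 1 and leaves $\Phi$ unchanged. A swap across zones costs nothing and raises $\Phi$ by at most 1. An access costs no more in its zone than in $A$.

Consider the promotion of $e$ from zone $j\ge1$, and let $p$ be the position of $e$ in $A$. Let $k$ be the number of elements of zone $j$, other than $e$, that precede $e_{j-1}$ in $A$.

- One slot moves in each zone $i<j$, at a total cost of at most $L_j$.
- One slot moves in zone $j$, at a cost of at most $p+k$.
- The $k$ pairs that define $k$ stop being counted in $\Phi$.
- A newly counted pair $(x,y)$ either has $x=e$, or has $y=e_i$ and $x$ in zone $i$ for some $i<j$. There are at most $p+L_j$ such pairs.

The cost plus the change in $\Phi$ is therefore at most $2p+2L_j$. The promotion occurs with probability $\epsilon$, independently of $p$ and $j$. Summing over the steps proves the lemma. □

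*Proof of Lemma 0.9.* Write $N=N_j$, $m=m_j$ and $m^*=\lfloor\delta N\rfloor$. MTF pays at most $N$ per request, so the first claim follows from Lemma 0.4.

We first make $A_j$ begin as $ALG_j$ does. Let $A'$ serve the first $m^*$ requests by MTF, and let $X$ be the set of slots they request. Afterwards $A'$ leaves $X$ unchanged at the front and orders the other slots as $A_j$ does.

A pair outside $X$ costs $A'$ no more than it costs $A_j$. A pair with $x\in X$ and $y\notin X$ is swapped by $A'$ at most once, and only if $y$ was initially ahead. In that case $A_j$ also pays at least 1 for the pair. The remaining costs are accesses past members of $X$ and swaps within $X$, which total at most $|X|$ per request. So $A'\le A_j+\delta Nm$.

Now condition on everything up to the observation that opens an epoch. Let $P'$ and $Q'$ be the true and predicted laws of the padded epoch. One online way to serve it is to move to the list of $A'$ and then follow $A'$. This move is free in the first epoch and costs at most $N^2/2$ in later ones. By Lemma 0.4, our expected cost in the epoch exceeds that of $A'$ by at most the cost of the move plus $\delta^2N^2+\Gamma N^2KL(P'\|Q')$.

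A first epoch exists only if $m>\delta N$, and then $\delta^2N^2\le\delta Nm$. There are at most $\delta m/N+T/T_0$ later epochs, and each contributes at most $(\frac12+\delta^2)N^2\le N^2$ apart from its divergence.

Finally, by the chain rule, $KL(P\|Q)$ is the expected sum over all steps of the divergence between the two next-observation distributions. Likewise, $KL(P'\|Q')$ is the conditional expectation of this sum over the steps of the epoch after its first. The epochs are disjoint, so the expected sum of their divergences is at most $KL(P\|Q)$. Adding these bounds proves the lemma. □

## Appendix: Serving an Epoch

*Proof of Lemma 0.4.* Set
$$\lambda=\Big(\frac{\gamma}{84D}\Big)^2,\quad b=\lceil\lambda N\rceil,\quad q=\lceil\lambda^{-2}\rceil,\quad k=\Big\lceil\frac{12D^2}{\gamma}\Big\rceil,\quad R=k+\lceil D/\lambda\rceil .$$
Number the requests $1,\dots,m$, skipping idle steps. Request $i$ is a *refresh* if $b$ divides $i$. There are at most $m/b\le D/\lambda$ refreshes.

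**The game.** The agents are the elements. Each has a *level*, initially $\lceil q\pi_0(x)/N\rceil$. An element chooses a new level in $[q]$ at every refresh and at each of its first $k$ requests. These are at most $R$ decisions. Unused decisions occur at the last step and have no effect.

From its $(k+1)$-st request on, an element is *heavy* and has level 0 regardless of its decisions. Request $i$ is served in the list $\psi_i$ sorted by the updated levels, with ties broken by $\pi_0$. Note that $\psi_0=\pi_0$.

The cost of accessing a heavy element does not depend on the decisions. Apart from these accesses, the cost of a pair $\{x,y\}$ is a function of $h,\mathbf a_x,\mathbf a_y$, and it is at most $\Delta=2R+2+2k$. Divide this function by $\Delta$ to obtain $W^h_{xy}$ for $x<y$, and let the other tables be zero. The total cost is then $\Delta N^2F(h,\mathbf a)$ plus a term that depends only on $h$.

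We run the controller of Theorem 0.12 with $\alpha=\gamma/(4\Delta)$. The stopping times and tables are computable in polynomial time, which gives the running time.

A refresh costs at most $N^2$. Any other request moves only the requested element and costs at most $2N$. So the cost never exceeds $(2+1/\lambda)Nm$.

**The game has a good controller.** Let $A$ be an optimal deterministic online algorithm for $P$, with lists $\pi_i$. Never moving costs at most $DN^2$, so $\mathbb E[A]\le DN^2$. Consider the controller under which an element $x$ that decides at request $i$ chooses $\lceil q\pi_i(x)/N\rceil$. We claim that its expected list cost is at most $ON(P)+\gamma N^2/2$.

Let $\bar\psi_i$ be the lists obtained if no element ever becomes heavy and elements decide in this way at all their requests. A pair has the same order in $\psi$ and $\bar\psi$ until one member becomes heavy. From then on, in $\psi$ the pair is swapped at most twice, and it pays for an access only when a heavy element is ahead. There are at most $DN/k$ heavy elements. Hence
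$$\mathrm{cost}(\psi)\le\mathrm{cost}(\bar\psi)+\frac{DN}k(2N+DN)\le\mathrm{cost}(\bar\psi)+\frac\gamma4N^2.\tag{6}$$

Say that a pair is *inspected* at request $i$ if $i$ is a refresh or requests one of its members. Let $\nu_i$ count the inspected pairs that $\bar\psi_i$ and $\pi_i$ order differently. In $\bar\psi$, a pair is swapped or pays for an access only when inspected. Such an access is also paid by $A$ unless the lists disagree at that inspection. Such a swap corresponds to a swap of $A$ since the previous inspection, unless the lists disagree at one of these two inspections. Therefore
$$\mathrm{cost}(\bar\psi)\le A+3\sum_i\nu_i.\tag{7}$$

At a refresh, only pairs of equal level can disagree. Each level holds at most $\lceil N/q\rceil$ elements, so $\nu_i\le N^2/q$. The refreshes contribute at most $DN^2/(\lambda q)\le\lambda DN^2$ in total.

Other requests exist only if $\lambda N>1$, in which case $b\le2\lambda N$. Let $i$ be such a request, to an element $x$. Let $i'$ be the preceding refresh, or 0 if there is none, and let $p=\pi_i(x)$. Set aside the elements requested strictly between $i'$ and $i$, and the other elements that share the level of $x$. There are at most $b+N/q$ of them.

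Any remaining element $y$ precedes $x$ in $\bar\psi_i$ exactly when $\pi_{i'}(y)<p$. It precedes $x$ in $\pi_i$ exactly when $\pi_i(y)<p$. Suppose that $s$ elements are among the first $p-1$ in $\pi_{i'}$ but not in $\pi_i$. Then $s$ others have taken their place, and all $s^2$ pairs between the two groups have changed order. Thus
$$\nu_i\le b+N/q+2\sqrt{d(\pi_{i'},\pi_i)}.$$
Each swap of $A$ contributes to at most $b$ of these distances. By the Cauchy–Schwarz and Jensen inequalities, the expected sum of the square roots is at most $\sqrt{DN\cdot b\cdot\mathbb E[A]}\le\sqrt{2\lambda}\,DN^2$. Altogether,
$$\mathbb E\sum_i\nu_i\le(4\lambda+2\sqrt{2\lambda})DN^2\le7\sqrt\lambda\,DN^2=\frac\gamma{12}N^2 .$$
With (6) and (7), this proves the claim.

**An inaccurate prediction.** For any controller, the expected value of $F$ given $h$ lies in $[0,1]$. So its means under $P$ and $Q$ differ by at most the total variation distance $TV(P,Q)$. Apply this to our controller and to the one just constructed. Under $P$, our expected list cost is then at most
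$$ON(P)+\frac\gamma2N^2+\Delta N^2\big(\alpha+2\,TV(P,Q)\big).$$
Here $\Delta\alpha=\gamma/4$. By Pinsker's inequality,
$$2\Delta\,TV(P,Q)\le\sqrt{2\Delta^2KL(P\|Q)}\le\frac\gamma4+\frac{2\Delta^2}\gamma KL(P\|Q).$$
The lemma follows with $\Gamma=\max\{2\Delta^2/\gamma,\ 2+1/\lambda\}$. □
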